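# The Critical Horizon of the Mean-Field Limit in Partially Observed Linear-Gaussian Public-Good Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted $N$-agent games with stable linear-Gaussian dynamics, mean-field coupling and private noisy observations. An action in $[0,1]$ has a linear private cost $g$ and a linear public benefit $b>g$, so the unique mean-field equilibrium prescribes zero effort. We determine exactly how patient the agents can be before this prediction fails. Suppose that $b\ge 20g$ and that the Fisher information about the mean action is largest at frequency zero, where it equals $I>0$. Then all approximate Nash equilibria converge to the mean-field equilibrium if and only if
$$\liminf_{N\to\infty}N(1-\beta_N)>k_*^2\,I\,(b/g-1)^2 .$$
Here $\beta_N$ is the discount factor, and $k_*^2\approx0.153$ is a universal constant given by zeros of Hermite functions. The transition is discontinuous: at the critical value there are symmetric approximate equilibria with discounted effort of about $0.41$. In these equilibria the agents use the mean field to compute a monitoring statistic that none of them can read.

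## 1. Introduction

This paper concerns the range of validity of the mean-field approximation for games with decentralized partial observations. The approximation assumes that a single agent cannot influence the population. For a fixed discount factor $\beta$, observation noise justifies this assumption. When $\beta\to1$ and $N\to\infty$ together, small influences have time to accumulate. For a class of linear-Gaussian games we find the exact point at which they change the equilibria, and we construct the limits that appear there.

Mean-field games go back to Huang, Malhamé and Caines [12] and Lasry and Lions [15]. Saldi, Başar and Raginsky [21] introduced the discrete-time partially observed model in which both the transition and the observation kernels depend on the empirical distribution. They proved that mean-field equilibria exist and, under further conditions, that they are approximate Nash equilibria for fixed $\beta$ and large $N$. They also proposed studying the limit $\beta\to1$. We work with a linear version of their additive noise example, and ask the converse question: must the equilibria of the finite game be close to the mean-field equilibrium?

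On a fixed horizon, Lacker [14] proved a general converse for diffusions. On infinite horizons it can fail when the agents observe one another, as shown by Doncel, Gast and Gaujal [7] and Cardaliaguet and Rainer [5]. Tangpi and Zhang [25] recently obtained convergence results for ergodic open-loop equilibria, in which agents cannot react to deviations. For repeated games, Green [10], Sabourian [20], and Pai, Roth and Ullman [17] showed that noise makes large populations myopic. The closest work is that of Sugaya and Wolitzky [24]. They prove that cooperation is impossible when the per-capita channel capacity is much smaller than the discount rate, and they obtain a near converse under an identification condition. Deb, Sugaya and Wolitzky [6] prove a folk theorem for anonymous random matching. These results identify asymptotic regimes, but not the critical value that separates them.

The scale of that value is easy to guess. One agent moves the mean field by $1/N$. Each observer needs about $N^2$ periods to notice this, and the pooled observations of all agents need about $N$. The exact value is harder to find, for two reasons. The impossibility proof must cover arbitrary asymmetric policies with private memory. The construction must pool information without a communication channel, and must also keep the pooled statistic hidden from the agents who compute it.

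For the impossibility result we sum first-order incentive constraints, using cumulative effort as a clock. This leads to a stopping problem for an Ornstein–Uhlenbeck process that can be solved explicitly. In the construction, the same process is a hidden trigger. Each agent obtains an extremely noisy estimate of the pooled statistics and evaluates a polynomial on it. The mean field then averages the noise out and reveals essentially only whether cooperation continues.

Several ingredients come from elsewhere. The value of withholding information was found by Abreu, Milgrom and Pearce [1]; see also [22, 19]. Fuchs [9] studies termination without feedback, and Hörner and Lambert [11] study confidential Gaussian ratings. Our cumulative multipliers are in the spirit of Marcet and Marimon [16]. Pollak [18] starts a detection statistic from its quasi-stationary law, and Breiman [4] computes exit exponents of the Ornstein–Uhlenbeck process. Replacing a mediator by communication is classical [3, 8]. Our method of doing so combines the idea of randomized response [26] with an estimator of Stefanski [23].

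Section 2 describes the game and Section 3 states the results. Section 4 proves convergence above the critical value. Section 5 constructs equilibria at and below it. Section 6 gives an example.

**Notation.** A bar over an agent variable, or $\mathrm{av}_i$, denotes the average over the agents. A transfer function also denotes the corresponding causal operator on sequences indexed by $t\ge0$. The letter $C$ denotes constants independent of $N$. We write $\theta=1-\beta$.

## 2. Finite Player Game

Agent $i\in\{1,\dots,N\}$ has a state $x_i(t)$ and an observation $y_i(t)$, both finite-dimensional vectors. She chooses an action $a_i(t)\in[0,1]$, which we call effort. The dynamics are
$$
\begin{aligned}
x_i(t+1)&=Fx_i(t)+\bar F\bar x(t)+Ga_i(t)+w_i(t),\qquad x_i(0)=0,\\
y_i(t)&=Hx_i(t)+\bar H\bar x(t)+v_i(t),
\end{aligned}
$$
where the noises $w_i(t)\sim\mathcal N(0,Q)$ and $v_i(t)\sim\mathcal N(0,R)$ are all independent. A *policy* for Agent $i$ gives $a_i(t)$ as a measurable function of $y_i(0),\dots,y_i(t)$ and a private random seed. There is no public signal, common randomness or separate message channel.

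Given a number $g$ and a vector $q$, the normalized cost of Agent $i$ is
$$J_i=\theta\,E\sum_{t\ge0}\beta^t\big(ga_i(t)-\langle q,\bar x(t)\rangle\big).$$

**Definition 2.1.** A profile of policies is an *$\varepsilon$-Nash equilibrium* if no agent can lower her cost by more than $\varepsilon$ by changing her policy. Given discount factors $\beta_N\in(0,1)$, an *asymptotic equilibrium* is a sequence of $\varepsilon_N$-Nash equilibria of the $N$-agent games with $\varepsilon_N\to0$.

Define
$$T_0(z)=H(z-F)^{-1},\qquad T_1(z)=(H+\bar H)(z-F-\bar F)^{-1},\qquad M=(T_1-T_0)G.$$
Let $b_\beta=\beta\langle q,(\mathrm{Id}-\beta(F+\bar F))^{-1}G\rangle$ and $b=b_1$. The following assumption is in force throughout.

**Assumption 2.1.**

- (a) $F$ and $F+\bar F$ have spectral radius less than one, and $R$ is positive definite.
- (b) $b>g>0$.
- (c) $M(1)\ne0$.

Write $\mathcal E_i=\theta E\sum_t\beta^ta_i(t)$, and call $\mathcal E=\mathrm{av}_i\mathcal E_i$ the *effort level* of the profile. By linearity,
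$$J_i=g\mathcal E_i-b_\beta\mathcal E.\tag{2.1}$$

Agent $i$ can compute her *residual* $r_i=y_i-T_0Ga_i$. Solving the dynamics for $\bar x$ and $x_i-\bar x$ gives
$$r_i=M\bar a+\xi_i,\qquad \xi_i=T_0w_i+v_i+(T_1-T_0)\bar w.\tag{2.2}$$
Since $T_0$ is strictly causal, a policy can equally be regarded as a causal function of the seed and the residuals. We do so from now on.

## 3. Mean-field equilibrium and the critical horizon

In the mean-field game of [21], a generic agent treats the flow $\bar x$ as given. Effort then only adds to her cost. Hence, for every $\beta$, the unique mean-field equilibrium has $a\equiv0$. The same holds if the given flow is allowed to be random. We say that an asymptotic equilibrium *converges to the mean-field equilibrium* if $\mathcal E\to0$.

The pooled noise $\sqrt N\bar\xi$ is the output of a stable system with spectral density $\Sigma=T_1QT_1^*+R$. The *information spectrum* is
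$$I(\omega)=(M^*\Sigma^{-1}M)(e^{\mathrm i\omega}),\qquad \bar I=\max_\omega I(\omega).$$

For $\nu\in(0,1)$, let $\zeta_\nu$ be the positive root of
$$\sum_{n\ge0}\Gamma\Big(\frac{n-\nu}2\Big)\frac{\zeta^n}{n!}=0.\tag{3.1}$$
This root exists and is unique, because the constant term is negative and the other coefficients are positive. Equivalently, $-\zeta_\nu/2$ is the real zero of the Hermite function $H_\nu$. Put
$$k(\nu)=\frac{\nu\,\zeta_\nu}{2\sqrt{1-\nu}},\qquad k_*=\max_{0<\nu<1}k(\nu).$$
By Lemma 3.1 below, the maximum is attained at some $\nu_*\in(0,1)$. Numerically, $k_*^2\approx0.153$ and $\nu_*\approx0.59$. The proofs do not use these two approximations.

**Theorem 3.1.** *Suppose that $b\ge20g$ and*
$$\liminf_{N\to\infty}N(1-\beta_N)>k_*^2\,\bar I\,(b/g-1)^2.$$
*Then every asymptotic equilibrium converges to the mean-field equilibrium.*

**Theorem 3.2.** *Let $\nu\in(0,1)$, and suppose that*
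$$\limsup_{N\to\infty}N(1-\beta_N)\le k(\nu)^2\,I(0)\,(b/g-1)^2.$$
*Then there is an asymptotic equilibrium in which all agents use the same policy and $\mathcal E\to1-\nu$. Its rescaled mean action $s\mapsto\bar a(\lfloor s/(1-\beta_N)\rfloor)$ converges in law in $L^1(e^{-s}ds)$ to $1_{[0,\mathsf T)}$, where $\mathsf T$ is exponential with rate $\nu/(1-\nu)$.*

**Corollary 3.1.** *Suppose that $b\ge20g$ and $\bar I=I(0)$. Put*
$$\lambda_c=k_*^2\,I(0)\,(b/g-1)^2.$$
*All asymptotic equilibria converge to the mean-field equilibrium if and only if $\liminf N(1-\beta_N)>\lambda_c$. Otherwise some symmetric asymptotic equilibrium has $\limsup\mathcal E\ge1-\nu_*$.*

*Proof.* Sufficiency is Theorem 3.1. If the condition fails, apply Theorem 3.2 with $\nu=\nu_*$ along a subsequence. For the remaining $N$ use the zero policy, which is an $O(1/N)$-Nash equilibrium by (2.1). ∎

**Remark 3.1.** Theorem 3.1 includes exact Nash equilibria. Its proof also allows the seeds to be correlated across agents, so a correlation device does not move the threshold. The equilibria in Theorem 3.2 are approximate, and we do not claim that they can be made exact.

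Both proofs use the same special function. For $\gamma>0$, let $\mathcal A=\frac12\partial_x^2-\gamma x\partial_x$. When $\gamma>1$ we use the parameters
$$\gamma=\frac1{1-\nu},\qquad\eta=\gamma-1=\gamma\nu,$$
and define
$$\psi(x)=\int_0^\infty\big(1-e^{-xt-t^2/(4\gamma)}\big)\,t^{-1-\nu}\,dt .$$

**Lemma 3.1.**

*(i) We have $\psi'>0$, $\psi''<0$, $\psi'''>0$, and*
$$\mathcal A\psi=-\eta\psi,\qquad\mathcal A\psi'=\psi',\qquad\mathcal A\psi''=(1+\gamma)\psi''.$$
*The only zero of $\psi$ is $x_*=-k(\nu)/\eta$, and $\psi''(x_*)=2\gamma x_*\psi'(x_*)$.*

*(ii) The function $k$ is continuous, $k(\nu)^2\le\min\{1-\nu,\ \nu/(1-\nu)\}$, and $k(1/2)>2^{-3/2}$.*

The proof is in Appendix A. Both sections below also use the vector $f=\Sigma(1)^{-1}M(1)/I(0)$, which satisfies
$$\langle f,M(1)\rangle=1,\qquad\langle f,\Sigma(1)f\rangle=1/I(0).\tag{3.2}$$

## 4. Proof of Theorem 3.1

The proof has three steps. We represent a deviation as a change of measure, derive a first-order condition averaged over the agents, and use it to improve repeatedly a tail bound on cumulative effort.

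**Lemma 4.1.** *There is a causal and causally invertible linear map $\mathcal D$, independent of $N$, such that $B=\mathcal D(\sqrt N\bar\xi)$ is a sequence of independent standard normal vectors. The map $K=\mathcal DM$ is strictly causal and bounded on $\ell^2$. Moreover,*
$$\sum_{t\in\mathcal J}|(Kd)(t+1)|^2\le\bar I\sum_{t\in\mathcal J}d(t)^2+o(\ell)\qquad(\ell\to\infty),\tag{4.1}$$
*uniformly over intervals $\mathcal J$ of length $\ell$ and sequences with $|d|\le1$.*

*Proof.* Let $\mathcal D$ produce the normalized Kalman innovations of $\sqrt N\bar\xi=\sqrt N(T_1\bar w+\bar v)$. For a stable system with $R>0$, the Kalman gains and innovation covariances converge, the limiting filter is stable, and its normalized transfer function $D$ satisfies $D^*D=\Sigma^{-1}$ on the unit circle [2, Chapters 4 and 9]. Thus $K(t,t-l)$ decays exponentially in $l$, uniformly in $t$. As $t\to\infty$ it converges to a kernel $K_l$ with $|\sum_lK_le^{-\mathrm il\omega}|^2=I(\omega)$.

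Replacing $d$ by $d1_{\mathcal J}$ changes the left side of (4.1) by $O(1)$. Replacing $K$ by its limit changes it by $o(\ell)$. Parseval's identity gives the result. ∎

The Gaussian family $(\xi_j-\bar\xi)_j$ is independent of $\bar\xi$. Let $\mathcal F_t$ be generated by this entire family, the seeds, and $B(0),\dots,B(t)$. All actions at time $t$ are $\mathcal F_t$-measurable.

Suppose that Agent $i$ computes her prescribed action $a_i(t)$ from her residuals but plays $a_i(t)-d(t)$, where $d(t)\in[0,a_i(t)]$ is known to her at time $t$. By (2.2), the effect on all residuals is that of replacing $B$ by $B-N^{-1/2}Kd$. The law of the prescribed actions and of $d$ is therefore obtained from their law without deviation through the density
$$\mathcal L=\exp\Big(-\frac1{\sqrt N}\sum_t\langle(Kd)(t),B(t)\rangle-\frac1{2N}\sum_t|(Kd)(t)|^2\Big).\tag{4.2}$$
This holds on every finite horizon, and on the infinite horizon if $d$ vanishes after a deterministic time.

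First take $d=a_i$. The relative entropy up to time $t$ is at most $C(t+1)/N$. Pinsker's inequality and (2.1) give
$$g\mathcal E_i\le\varepsilon_N+C/\sqrt{N\theta}.$$
This proves the theorem along subsequences with $N\theta\to\infty$. We may therefore assume that $N\theta\to\lambda<\infty$. Put
$$\delta=\frac g{b-g}\le\frac1{19},\qquad k=\delta\sqrt{\lambda/\bar I}>k_*.$$

Define cumulative effort and its discounted hitting function by
$$A_t=\theta\sum_{s<t}\bar a(s),\qquad t(u)=\inf\{t:A_t\ge u\},\qquad m_N(u)=E\beta^{t(u)},$$
with $\beta^\infty=0$. Each $m_N$ is nonincreasing, $m_N(u)\le e^{-u}$, and $\int_0^\infty m_N=\beta\mathcal E$. By Helly's theorem we may assume that $m_N\to m$ pointwise. It suffices to prove that $\int m=0$.

Fix $\gamma>0$, $0\le u_0<u_1$ and $S<\infty$. Let
$$h(u)=e^{\gamma(u-u_0)}1_{[u_0,u_1)}(u),\qquad h_t=h(A_t)1_{\{t<S/\theta\}},$$
and define the martingales
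$$\Lambda^i_t=\sqrt{\theta/\bar I}\,\sum_{s\le t}\langle K(a_ih)(s),B(s)\rangle .$$

**Proposition 4.1.** *As $N\to\infty$,*
$$\mathrm{av}_i\,E\Big[\Lambda^i_\infty\,\theta\sum_t\beta^t\big(\bar a+\delta(\bar a-a_i)\big)(t)\Big]\ \ge\ k\,E\,\theta\sum_t\beta^th_t\bar a(t)-o(1).\tag{4.3}$$

*Proof.* Agent $i$ can estimate $A_t$ by $\hat A^i_t=\theta\sum_{s\le t}\langle f,r_i(s)\rangle$. By (2.2) and (3.2), $E|\hat A_t^i-A_t|^2\le C\theta$ for $t<S/\theta$. Put $\hat h^i_t=h(\hat A^i_t)1_{\{t<S/\theta\}}$. Then
$$\mathrm{av}_i\,E\,\theta\sum_ta_i(t)\,|\hat h^i_t-h_t|^2\to0.\tag{4.4}$$
Indeed, the times at which $A_t$ is within $\iota$ of $u_0$ or $u_1$ have total weight $\theta\sum\bar a(t)\le4\iota+2\theta$. Away from these two points $h$ is uniformly continuous.

For a small constant $\alpha>0$, the deviation $d=\alpha a_i\hat h^i$ is admissible. Let
$$\Xi^i=N^{-1/2}\sum_t\langle K(a_i\hat h^i)(t),B(t)\rangle .$$
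The increments of this sum are conditionally Gaussian, and their total conditional variance is bounded by a deterministic constant. Hence $\mathcal L=1-\alpha\Xi^i+O(\alpha^2)$ in $L^1$, uniformly in $i$ and $N$.

By (2.1) and (4.2), the cost of the deviation is
$$E\Big[\mathcal L\,\theta\sum_t\beta^t\big(ga_i-b_\beta\bar a-(g-b_\beta/N)d\big)(t)\Big].$$
It is at least $J_i-\varepsilon_N$. Expanding and dividing by $\alpha$ gives
$$E\Big[\Xi^i\,\theta\sum_t\beta^t(b\bar a-ga_i)(t)\Big]\ge g\,E\,\theta\sum_t\beta^ta_i(t)\hat h^i_t-C\alpha-o(1).$$
Average over $i$. By (4.4) and the boundedness of $K$, we may replace $\hat h^i$ by $h$. This replaces $\Xi^i$ by $\sqrt{\bar I/(N\theta)}\,\Lambda^i_\infty$. Since $b\bar a-ga_i=(b-g)(\bar a+\delta(\bar a-a_i))$ and $\alpha$ is arbitrary, (4.3) follows. ∎

The next lemma, proved in Appendix B, is the source of the constant $k_*$. Its last term controls the use of unequal workloads as rewards. This is the only place where the size of $\delta$ matters.

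**Lemma 4.2.** *Let $\delta\le1/19$, $\gamma>0$ and $k'>k_*$. There is a smooth convex function $V\ge0$, with bounded derivatives of orders one to three, such that for all $x\in\mathbb R$ and $a\in[0,1]$,*
$$-V+a(\gamma V-\gamma xV'+x)+\tfrac12a^2V''+\delta a(1-a)\le k'a.\tag{4.5}$$
*Moreover $V(0)\le c_\gamma$, where $c_\gamma=2$ for $\gamma\le1$ and $c_\gamma=2/(\gamma-1)$ for $\gamma>1$.*

Fix $k'\in(k_*,k)$.

**Proposition 4.2.** *For every $p\ge2$,*
$$(k-k')\int_{u_0}^{u_1}e^{\gamma(u-u_0)}m(u)\,du\le c_\gamma m(u_0)+C_{p,\gamma}\,e^{\gamma(u_1-u_0)}m(u_1)^{1-1/p}.\tag{4.6}$$

*Proof.* Let $t_l=t(u_l)\wedge\lceil S/\theta\rceil$ for $l=0,1$. Then $h_t\neq0$ exactly when $t_0\le t<t_1$. We split the sum on the left of (4.3) at $t_1$.

*Times $t\ge t_1$.* Regard $(\Lambda^i_t)_i$ as a martingale in $\mathbb R^N$ with the normalized Euclidean norm. Its increments are conditionally Gaussian, and their total conditional variance is at most
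$$C\theta\sum_t\bar a(t)h_t^2\le C_\gamma e^{2\gamma(u_1-u_0)}.$$
By Burkholder's inequality in Hilbert space, its $L^p$ norm is at most $C_{p,\gamma}e^{\gamma(u_1-u_0)}$. By Hölder's inequality, these times contribute at most
$$(1+\delta)E\big[\beta^{t_1}\mathrm{av}_i|\Lambda^i_\infty|\big]\le C_{p,\gamma}\,e^{\gamma(u_1-u_0)}\big(m_N(u_1)+e^{-S}\big)^{1-1/p}.\tag{4.7}$$

*Times $t<t_1$.* Conditioning on $\mathcal F_t$ replaces $\Lambda^i_\infty$ by $\Lambda^i_t$, which vanishes for $t\le t_0$. For $t_0\le t<t_1$ put
$$X_t=\frac{\bar\Lambda_t}{h_t},\qquad Y_t=\frac{\mathrm{av}_i(\Lambda^i_t-\bar\Lambda_t)^2}{h_t^2},\qquad\sigma_t^2=\mathrm{av}_i\big(a_i(t)-\bar a(t)\big)^2.$$
Omitting the time index, we have $\sigma^2\le\bar a(1-\bar a)$ and
$$\mathrm{av}_i\,\Lambda^i\big(\bar a+\delta(\bar a-a_i)\big)\le h\big(\bar aX+\tfrac\delta2Y+\tfrac\delta2\sigma^2\big).\tag{4.8}$$

Consider the nonnegative process
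$$\Phi_t=\beta^th_t\big(V(X_t)+\tfrac\delta2Y_t\big).$$
At $t=t_1$ we define it with $e^{\gamma(A_t-u_0)}$ in place of $h_t$. By Taylor's formula, on $\{t_0\le t<t_1\}$ the drift $E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]$ equals
$$
\begin{aligned}
&\theta\beta^th\Big(-V+\gamma\bar a(V-XV')-\tfrac\delta2(1+\gamma\bar a)Y\Big)\\
&\quad+\frac{\theta\beta^t}{2\bar Ih}\Big(V''\,|K(\bar ah)(t+1)|^2+\delta\,\mathrm{av}_i|K((a_i-\bar a)h)(t+1)|^2\Big),
\end{aligned}\tag{4.9}
$$
up to an error of order $\theta^{3/2}$ in $L^1$. There are $O(1/\theta)$ steps, so the errors sum to $o(1)$.

Divide time into intervals of a fixed length $\ell$. The intervals containing $t_0$ or $t_1$ contribute $O(\ell\theta)$ to the sum of the second line of (4.9). On each interval between them, the nonnegative weights $\beta^tV''(X_t)/h_t$ and $\beta^t/h_t$ vary by $O(\ell\sqrt\theta)$ in $L^1$. Freeze the weights, apply (4.1), and let first $N$ and then $\ell$ tend to infinity. The expected sum of the second line is thus at most
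$$E\sum_{t_0\le t<t_1}\theta\beta^th\big(\tfrac12\bar a^2V''+\tfrac\delta2\sigma^2\big)+o(1).$$

Now add $\theta\beta^t$ times (4.8) to the drift. The terms in $Y$ have a nonpositive sum. By (4.5), the remaining terms are at most $k'\theta\beta^th\bar a$. On $\{t_0<t_1\}$ we have $\Phi_{t_0}=\beta^{t(u_0)}(V(0)+o(1))$ and $\Phi_{t_1}\ge0$. Hence the times $t<t_1$ contribute at most
$$c_\gamma m_N(u_0)+k'E\,\theta\sum_t\beta^th_t\bar a(t)+o(1).\tag{4.10}$$

Finally, $t(u)=t+1$ for $u\in(A_t,A_{t+1}]$, so
$$E\,\theta\sum_t\beta^th_t\bar a(t)\ge\int_{u_0}^{u_1}h(u)\big(m_N(u)-e^{-S}\big)\,du-o(1).$$
Combine this with (4.3), (4.7) and (4.10). Letting $N\to\infty$ and then $S\to\infty$ gives (4.6). ∎

We can now finish the proof. Let
$$\gamma^\dagger=\sup\{\gamma:\ m(u)=O(e^{-\gamma u})\}\in[1,\infty].$$
For $0<\gamma<\gamma^\dagger$, take $p$ large and let $u_1\to\infty$ in (4.6). This gives
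$$\Psi(u):=\int_u^\infty e^{\gamma s}m(s)\,ds\le\frac{c_\gamma}{k-k'}\,e^{\gamma u}m(u)\qquad(u\ge0).\tag{4.11}$$
Since $\Psi'(u)=-e^{\gamma u}m(u)$ almost everywhere, $\Psi$ decays exponentially at rate at least $(k-k')/c_\gamma$. By monotonicity, $m(u+1)\le e^{-\gamma u}\Psi(u)$. Therefore
$$\gamma^\dagger\ge\gamma+(k-k')/c_\gamma .$$
If $\gamma^\dagger$ were finite, $c_\gamma$ would stay bounded as $\gamma\uparrow\gamma^\dagger$, which contradicts this inequality. So $\gamma^\dagger=\infty$.

Taking $u=0$ in (4.11) now yields $\int m\le c_\gamma/(k-k')$ for every $\gamma$. Since $c_\gamma\to0$ as $\gamma\to\infty$, we obtain $\int m=0$. This completes the proof of Theorem 3.1. ∎

## 5. Construction of Approximate Nash Equilibria

In this section we prove Theorem 3.2. Fix $\nu$, and let $\gamma,\eta,\psi,x_*$ be as in Lemma 3.1. Put $\lambda=k(\nu)^2I(0)(b/g-1)^2$ and $\kappa=\sqrt{I(0)/\lambda}$, so that
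$$\kappa\,(b-g)\,k(\nu)=g.\tag{5.1}$$
We first find a stopping rule for a fictitious mediator. We then express the rule through polynomials, and finally let the population evaluate these polynomials.

### A hidden trigger

Fix a block length $\tau>0$, and let $Z_0,Z_1^0,Z_2^0,\dots$ be independent standard normal variables. In block $n\ge1$ a single agent chooses a shortfall $d_n\in[0,1]$. The mediator, but not the agent, sees $Z_0$ and
$$Z_n=Z_n^0-\kappa\sqrt\tau\,d_n .$$
If cooperation ends after block $n^\dagger$, the agent's expected gain is
$$\Pi=E\sum_{n=1}^{n^\dagger}\big(e^{-(n-1)\tau}-e^{-n\tau}\big)(b-g+gd_n).$$

Let $\varphi$ be the probability density on $(x_*,\infty)$ proportional to $e^{-\gamma x^2}\psi(x)$. It is bounded and log-concave. Let $X_0$ be the increasing continuous function of $Z_0$ that has density $\varphi$, and set
$$X_n=e^{-\gamma\tau}X_{n-1}+s_\tau Z_n,\qquad s_\tau^2=\frac{1-e^{-2\gamma\tau}}{2\gamma}.$$

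**Proposition 5.1.** *Let $n^\dagger=\min\{n\ge1:X_n\le x_*\}$. As $\tau\to0$,*
$$\Pi\le(b-g)(1-\nu)+o(1),$$
*uniformly over deterministic sequences $d$. If $d\equiv0$, then $\tau n^\dagger$ converges in law to an exponential variable with rate $\eta$.*

*Proof.* Realize $X_n$ as $\mathsf X_{n\tau}$, where $\mathsf X$ is a diffusion with generator $\mathcal A$ that also jumps down by
$$j_n=\kappa s_\tau\sqrt\tau\,d_n=\kappa\tau d_n(1+O(\tau))$$
at time $n\tau$. Let $\mathsf T$ be the first time at which $\mathsf X\le x_*$.

After $\mathsf T$, the process lies below a diffusion without jumps started at $x_*$. Almost surely, that diffusion is below $x_*$ on open intervals arbitrarily close to its starting time. Hence $\tau n^\dagger-\mathsf T\to0$ in probability, uniformly in $d$, and
$$\Pi=(b-g)\,E\int_0^{\mathsf T}e^{-s}ds+g\sum_n\tau e^{-n\tau}d_nP(\mathsf T\ge n\tau)+o(1).\tag{5.2}$$

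Consider the semigroup of the diffusion without jumps, killed at $x_*$. It is symmetric with respect to $e^{-\gamma x^2}dx$. By Itô's formula it maps $\psi$ to $e^{-\eta s}\psi$, so it maps the density $\varphi$ to $e^{-\eta s}\varphi$. Thus $\mathsf T$ is exponential with rate $\eta$ when $d\equiv0$.

Put $W=1-\psi'/\psi'(x_*)$ on $[x_*,\infty)$, and $W=0$ below $x_*$. On $[x_*,\infty)$ this function is bounded, increasing and concave, and $\mathcal AW-W=-1$. Itô's formula gives
$$E\int_0^{\mathsf T}e^{-s}ds=\int W\varphi-\sum_ne^{-n\tau}E\big[W(\mathsf X_{n\tau-})-W(\mathsf X_{n\tau-}-j_n);\ \mathsf T\ge n\tau\big].\tag{5.3}$$
The case $d\equiv0$ shows that $\int W\varphi=1/(1+\eta)=1-\nu$.

For $u=1$ and for $u=W'$, integration by parts gives
$$\int(\mathcal Au+\eta u)\,\varphi=\tfrac12\varphi'(x_*+)\,u(x_*+).$$
The first choice shows that $\frac12\varphi'(x_*+)=\eta$. For the second, Lemma 3.1 gives $\mathcal AW'+\eta W'=2\gamma W'$ and $W'(x_*+)=-2\gamma x_*$. Hence
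$$\int W'\varphi=-\eta x_*=k(\nu).\tag{5.4}$$

We next show that past shortfalls can only increase this sensitivity. We claim that at all times the density of the surviving process has a nonincreasing ratio to $\varphi$. A downward jump preserves this property, because $\varphi(x+j)/\varphi(x)$ is nonincreasing by log-concavity. Between jumps we use the theorem of Karlin and McGregor [13]: the transition density of a killed one-dimensional diffusion satisfies
$$p(x,y)p(x',y')\ge p(x,y')p(x',y)\qquad(x<x',\ y<y').$$
Such a kernel preserves monotonicity of the ratio of two densities. Since it maps $\varphi$ to a multiple of itself, the claim follows.

As $W'$ is decreasing, the claim and (5.4) give
$$E[W'(\mathsf X_{n\tau-});\ \mathsf T\ge n\tau]\ge k(\nu)P(\mathsf T\ge n\tau).$$
For $x>x_*$, concavity gives
$$W(x)-W(x-j)\ge jW'(x)-Cj1_{\{x<x_*+j\}}.$$
The density of the unkilled variable $\mathsf X_{n\tau-}$ is bounded uniformly in $n$, $\tau$ and $d$. So the $n$th expectation in (5.3) is at least $j_nk(\nu)P(\mathsf T\ge n\tau)-C\tau^2$. Substitute this in (5.2). By (5.1), the terms containing $d$ cancel up to $O(\tau)$. ∎

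### Polynomial announcements

An *announcement scheme* consists of $\tau$, an integer $n_0$, and polynomials $P_1,\dots,P_{n_0}$. After block $n$ the mediator announces
$$U_n=P_n(Z_0,\dots,Z_n)+Z_n',$$
where the $Z'_n$ are further independent standard normal variables, hidden from the agent. Cooperation ends at the first $n$ with $U_n\le0$, and at $n_0$ at the latest. The agent may base $d_n$ on $U_1,\dots,U_{n-1}$ and on independent randomization.

**Proposition 5.2.** *For every $\varepsilon>0$ there is an announcement scheme in which every strategy has $\Pi\le(b-g)(1-\nu)+\varepsilon$. Under $d\equiv0$, the law of $\tau n^\dagger$ is within $\varepsilon$ of the exponential law with rate $\eta$ in the bounded Lipschitz metric.*

*Proof.* Take $\tau$ small in Proposition 5.1, and then $n_0\tau$ large. Let $\chi_n=\operatorname{sign}(X_n-x_*)$.

First use the announcements $S\chi_n+Z'_n$, with $S$ large. Except with probability $n_0P(|Z_1'|\ge S)$, they stop cooperation exactly when the truncated rule of Proposition 5.1 does. Before that time they equal $S+Z'_n$. Conditionally on $(Z'_n)$ and her own randomization, the agent therefore follows a deterministic sequence, and Proposition 5.1 applies.

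Under any strategy, the law of $(Z_0,\dots,Z_n)$ has a density with respect to the standard normal law whose $L^2$ norm is at most $e^{\kappa^2\tau n_0/2}$. The set $\{X_n=x_*\}$ is closed and Lebesgue null. Given $\iota>0$, we can thus find a compact set $\mathcal C_n$, disjoint from it, that has probability at least $1-\iota$ under every strategy. The function $\chi_n$ is continuous on $\mathcal C_n$, so some polynomial $P_n$ satisfies $|P_n-S\chi_n|\le\iota$ there.

Two normal laws of variance one whose means differ by at most $\iota$ are within $\iota$ in total variation. Coupling block by block, we see that replacing $S\chi_n$ by $P_n$ changes the law of play by at most $2n_0\iota$, whatever the strategy. It remains to take $\iota$ small. ∎

### Computation through the mean field

**Proposition 5.3.** *Fix an announcement scheme, and suppose that $\limsup N\theta\le\lambda$. There are policies $\pi^N$ with the following properties.*

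*(i) If Agents $2,\dots,N$ use $\pi^N$, then $-J_1\le\sup\Pi+o(1)$, uniformly over the policies of Agent 1. The supremum is over the strategies in the scheme.*

*(ii) If all agents use $\pi^N$, then the rescaled mean action converges in law to $1_{[0,\tau n^\dagger)}$, where $n^\dagger$ has its law under $d\equiv0$.*

*Proof.* **Step 1: the policy.** Let $D\ge1$ bound the degrees of the polynomials, and put $c=1/(20D)$. Time is divided into phases of deterministic length, and an agent keeps her action constant during each phase. Prescribed values outside $[0,1]$ are clipped.

The *reading* $\mathsf R_j$ of Agent $j$ in a phase is the average of $\langle f,r_j(t)\rangle$ over that phase, omitting its first $\lceil N^{1/4}\rceil$ periods. Each hidden variable $Z_0,Z_n,Z'_n$ will be represented as $N^{-1/2}$ times a sum of private *shares*. The shares of $Z_0$ and $Z_n'$ are independent standard normal variables drawn from the seeds.

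Block $n$ has three parts.

1. *Work.* For $L=\lfloor\tau/\theta\rfloor$ periods, play $1$. With $\varrho^2=\min\{1,N\theta/\lambda\}$, take as the share of $Z_n$
$$\varrho\sqrt{I(0)L}\,(\mathsf R_j-1)+\sqrt{1-\varrho^2}\,\mathsf G_j,$$
where $\mathsf G_j$ is a fresh private standard normal variable.

2. *Weak transmission.* Use one phase of length $\lceil N^{1-2c}\rceil$ for each of $Z_n$ and $Z'_n$, and in the first block also for $Z_0$. In that phase play $\frac12+(\text{share})/\log^2N$, and record the estimate $\sqrt N\log^2N\,(\mathsf R_j-\frac12)$.

3. *Announcement.* Let $\hat{\mathbf Z}_j$ be the vector of the agent's estimates of $\mathbf Z=(Z_0,\dots,Z_n,Z_n')$. For $\lceil N^{1/2}\rceil$ periods, play $\frac12+N^{-1/8}\hat P_n(\hat{\mathbf Z}_j)$, with $\hat P_n$ defined below. If $\mathsf R_j>\frac12$ and $n<n_0$, go on to the next block. Otherwise play $0$ forever.

By (2.2), the noise in a reading of length $\ell$ has two Gaussian parts. The individual part comes from $T_0w_j+v_j$. It is independent and identically distributed across agents, with variance $O(1/\ell)$. The common part comes from $\bar w$ and has variance $O(1/(N\ell))$.

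Let $\mathbf e_j$ be the individual part of the error in $\hat{\mathbf Z}_j$. It is a centered Gaussian vector with a known law, and its coordinates have standard deviation $O(N^c\log^2N)$. Write $U_n=\tilde P_n(\mathbf Z)$, and define
$$\hat P_n(z)=E\,\tilde P_n(z+\mathrm i\,\mathbf e_j).$$
This is a real polynomial. If $\mathbf e'$ is an independent copy of $\mathbf e_j$, then $Ee^{\langle t,\mathbf e_j\rangle+\mathrm i\langle t,\mathbf e'\rangle}=1$ for all $t$. Consequently
$$E\,\hat P_n(z+\mathbf e_j)=\tilde P_n(z).\tag{5.5}$$
Also, $\hat P_n$ and its gradient are $O(N^{1/10})$ on $\{|z|\le N^{2c}\}$.

**Step 2: accuracy.** Let Agent 1 use an arbitrary policy. In this step, sums and statements about $j$ refer to $j\ne1$.

Let $\Omega_N$ be the event on which two conditions hold. First, each of the $O(N)$ Gaussian variables above, and each sum over $j$ of the noise in the shares, is at most $\log N$ times its standard deviation in absolute value. Second, all coefficients of the polynomials
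$$z\mapsto\frac1{N-1}\sum_j\hat P_n(z+\mathbf e_j)-\tilde P_n(z)$$
are at most $N^{-1/3}$ in absolute value. By (5.5) these coefficients are centered, and their variances are $O(N^{-4/5})$. Hence $P(\Omega_N)\to1$. This event does not depend on the policy of Agent 1.

Suppose that all agents $j$ enter block $n$. The omitted periods make the effect of their earlier actions on a reading $O(N^{-10})$. The effect of Agent 1 on a reading is $O(1/N)$. Let $d_n$ be her average of $1-a_1(t)$ in the work phase. Since $\varrho^2L/N\to\tau/\lambda$, the normalized sum of the work shares is, up to $O(N^{-5})$,
$$Z_n:=Z_n^0-\kappa\sqrt\tau\,\hat d_n.\tag{5.6}$$
Here $Z_n^0$ collects the Gaussian terms. The number $\hat d_n$ is a deterministic function of her actions up to the end of that phase, and $\hat d_n-d_n\to0$ uniformly. Define $Z_0$ and $Z'_n$ as the normalized sums of their shares, and put $U_n=\tilde P_n(\mathbf Z)$.

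On $\Omega_N$, for large $N$, the shares and the coordinates of $\mathbf Z$ are $O(\log N)$. So there is no clipping during weak transmission, and
$$\hat{\mathbf Z}_j=\mathbf Z+\mathbf e_j+O(N^{2c-1/2}).$$
There is no clipping during the announcement either, and
$$\frac1N\sum_j\hat P_n(\hat{\mathbf Z}_j)=U_n+O(N^{-1/4}).\tag{5.7}$$
The readings in the announcement satisfy $N^{1/8}(\mathsf R_j-\frac12)=U_n+O(N^{-1/8}\log N)$. If $|U_n|>N^{-1/10}$, every agent $j$ therefore makes the decision that the scheme prescribes.

Define the *ideal input* $a^\circ$ to be

- $\frac{N-1}N$ during work;
- $\frac{N-1}{2N}$ during weak transmission;
- $\frac{N-1}{2N}+N^{-1/8}U_n$ during the $n$th announcement;
- $0$ after the scheme stops.

Put $\Delta=N^{-1}\sum_ja_j-a^\circ$. On $\Omega_N$, and as long as all completed announcements satisfy $|U_n|>N^{-1/10}$, the preceding estimates give
$$\sum_t\Delta(t)^2\le C\big(N^{1-2c}N^{-1}+N^{1/2}N^{-3/4}\big)\le CN^{-2c}.\tag{5.8}$$

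**Step 3: what Agent 1 learns.** In the *ideal process*, Agent 1 keeps her policy but receives the residual $M(a^\circ+a_1/N)+\xi_1$. The variables $Z_n$, $U_n$ and $a^\circ$ are computed from her actions as in Step 2.

Let $\mathbf Z^0$ be the vector of all the variables $Z_0,Z_n^0,Z'_n$. It is jointly Gaussian with $\xi_1$ and does not involve $v_1$. Its covariance tends to the identity, by (3.2) and the relation $\sum_{j\ne1}\xi_j=N\bar\xi-\xi_1$.

Since $\operatorname{Cov}(\bar\xi,\xi_1)=\operatorname{Cov}(\bar\xi,\bar\xi)$ has operator norm $O(1/N)$, the sequence $\operatorname{Cov}(\mathbf Z^0,\xi_1(t))$ has $\ell^2$ norm $O(N^{-1/2})$. The covariance operator of $\xi_1$ is bounded below, because $R>0$. Thus the conditional law of $\mathbf Z^0$ given $\xi_1$ has mean $O(N^{-1/2})$ in $L^2$ and covariance $\mathrm{Id}+o(1)$.

At a cost of $o(1)$ in total variation, we may therefore take $\mathbf Z^0$ to be standard normal and independent of $\xi_1$. The actions of Agent 1 up to the end of work phase $n$ then depend only on $U_1,\dots,U_{n-1}$ and on independent randomization. Replacing $\hat d_n$ by $d_n$ in (5.6) costs another $o(1)$. So the ideal process is within $o(1)$ in total variation of a play of the scheme, uniformly over her policies. In particular, because of the terms $Z'_n$, all its announcements satisfy $|U_n|>N^{-1/10}$ with probability $1-o(1)$.

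It remains to compare the real and ideal processes. Let $\Delta'$ equal $\Delta$ until the first time at which the accumulated sum of squares would exceed $N^{-c}$, and zero from that time on. Put
$$v'_1=v_1+M\Delta'.$$
Conditionally on all other noises and all seeds, $M\Delta'$ is predictable with respect to $v_1$, and its squared $\ell^2$ norm is $O(N^{-c})$. The Gaussian relative entropy formula and Pinsker's inequality show that replacing $v_1$ by $v_1'$ changes the joint law of the noises and seeds by $O(N^{-c/2})$ in total variation.

Run the ideal process with $v_1'$ in place of $v_1$. Agent 1 has the same residuals in both processes, up to and including the first time at which $\Delta\ne\Delta'$. If $\Omega_N$ holds and all ideal announcements satisfy $|U_n|>N^{-1/10}$, then (5.8) shows that this time never occurs. Hence, with probability $1-o(1)$, her actions and the stopping block agree in the two processes, and all other agents stop together.

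The phases other than work have total length $o(N)=o(1/\theta)$. Effort after the stop only increases her cost. Thus (2.1) gives (i). If she also uses $\pi^N$, the bound on announcement readings applies to her with probability $1-o(1)$. She then has $d_n=0$ until the stop, which gives (ii). ∎

*Proof of Theorem 3.2.* Apply Proposition 5.3 to the scheme of Proposition 5.2. By (ii), symmetry and (2.1), each agent's cost is $-(b-g)(1-\nu)+O(\varepsilon)+o(1)$. By (i), no deviation costs less than $-(b-g)(1-\nu)-\varepsilon-o(1)$. Letting $\varepsilon$ tend to zero sufficiently slowly with $N$ gives an asymptotic equilibrium with the stated limit. ∎

## 6. An Example

Consider the scalar model
$$x_i(t+1)=\rho x_i(t)+a_i(t)+w_i(t),\qquad y_i(t)=x_i(t)+\chi\bar x(t)+v_i(t),$$
with $0\le\rho<1$, $\chi\ne0$, and one-stage cost $ga_i-b(1-\rho)\bar x$. Each agent measures her own state, with interference from the population. Here
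$$I(\omega)=\frac{\chi^2}{(1+\chi)^2Q+R\,|e^{\mathrm i\omega}-\rho|^2},$$
which is largest at $\omega=0$. For $b\ge20g$, Corollary 3.1 gives
$$\lambda_c=\frac{k_*^2\,\chi^2\,(b/g-1)^2}{(1+\chi)^2Q+(1-\rho)^2R}.$$
The mean-field equilibrium policy does not depend on $\chi$. Nevertheless, any nonzero interference produces different limits once the horizon $1/(1-\beta)$ reaches $N/\lambda_c$.

The observation kernel need not depend on the mean field for this to happen. Take
$$x_i(t+1)=\rho\bar x(t)+a_i(t)+w_i(t),\qquad y_i(t)=x_i(t)+v_i(t),$$
with $0<\rho<1$ and the same cost. Then $I(\omega)=\rho^2/(Q+R|e^{\mathrm i\omega}-\rho|^2)$, so Corollary 3.1 again applies when $b\ge20g$.

## 7. Conclusion

We have located the exact horizon at which the mean-field limit fails for approximate equilibria of partially observed linear-Gaussian public-good games, provided that $b\ge20g$ and the information spectrum peaks at zero. The threshold depends on the model only through one Fisher information and the ratio $b/g$. At the threshold, the largest attainable limiting effort jumps from zero to at least $1-\nu_*$.

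Several questions remain. The constant $20$ has not been optimized, and we do not know the threshold when $b/g$ is close to one or when the spectrum peaks at another frequency. Theorem 3.2 gives only a lower bound on the largest effort level at and below $\lambda_c$. It is also open whether exact Nash equilibria have the same threshold, and whether $k_*$ governs non-Gaussian observation kernels.

## Appendix

### A. Proof of Lemma 3.1

(i) Write $\phi_t(x)=e^{-xt-t^2/(4\gamma)}$. Then $\psi'=\int_0^\infty\phi_t\,t^{-\nu}dt$, which gives the signs of the derivatives. Since $\mathcal A\phi_t=-\gamma t\,\partial_t\phi_t$, integration by parts gives
$$\mathcal A\psi=\gamma\int_0^\infty t^{-\nu}\,\partial_t(\phi_t-1)\,dt=-\gamma\nu\psi .$$
The other two equations follow by differentiating this one.

Substitute $t=2\sqrt\gamma\,r$ in the definition of $\psi$ and expand in $x$. This shows that $\psi(x)$ equals $-\frac12(2\sqrt\gamma)^{-\nu}$ times the series (3.1) at $\zeta=-2\sqrt\gamma\,x$. Hence $x_*=-\zeta_\nu/(2\sqrt\gamma)=-k(\nu)/\eta$. Evaluating $\mathcal A\psi=-\eta\psi$ at $x_*$ gives the last identity.

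(ii) Continuity follows from the implicit function theorem. At $\zeta_\nu$, the terms of (3.1) with $n\ge1$ sum to $\frac2\nu\Gamma(1-\frac\nu2)$. Keeping only the term $n=2$ gives $\zeta_\nu^2\le4/\nu$. Keeping only the term $n=1$ gives
$$\zeta_\nu\le\frac{1-\nu}\nu\,\frac{\Gamma(1-\nu/2)}{\Gamma(3/2-\nu/2)}\le\sqrt\pi\,\frac{1-\nu}\nu,$$
because $\Gamma(p)/\Gamma(p+\frac12)$ decreases in $p$. These two estimates imply the bounds on $k(\nu)^2$.

For $\nu=\frac12$ and $\zeta=1$, the ratio of term $n+2$ to term $n\ge1$ is
$$\frac{2n-1}{4(n+1)(n+2)}\le\frac1{16}.$$
So the positive terms sum to at most
$$\tfrac{16}{15}\big(\Gamma(\tfrac14)+\tfrac12\Gamma(\tfrac34)\big)<4.6<4\Gamma(\tfrac34).$$
Hence $\zeta_{1/2}>1$, and $k(\frac12)>2^{-3/2}$. ∎

### B. Proof of Lemma 4.2

It suffices to find a convex function $V\ge0$, with $V'$ Lipschitz and $0\le V'\le1$, that satisfies $V(0)\le c_\gamma/2$ and satisfies (4.5) almost everywhere with $k_*$ in place of $k'$. Indeed, convolve it with an even mollifier supported in $[-\iota,\iota]$. Only the term $a\gamma xV'$ fails to commute with convolution, and the resulting error is at most $a\gamma\iota$.

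Put
$$\mathsf D=k_*-x-\mathcal AV-(\gamma-1)V.$$
The left side of (4.5), minus $k_*a$, equals
$$-a\mathsf D-(1-a)V-a(1-a)\big(\tfrac12V''-\delta\big).$$
So it is enough to verify
$$\mathsf D\ge0,\qquad\mathsf D+V+\tfrac12V''\ge\tfrac1{19}.\tag{B.1}$$
By Lemma 3.1, $0.353<k_*\le1$.

*Case $\gamma\le1$.* Let $V=0$ on $(-\infty,-2]$, $V=(x+2)^2/4$ on $[-2,0]$, and $V=x+1$ on $[0,\infty)$. Then $V(0)=1$, and
$$x+\mathcal AV+(\gamma-1)V=\tfrac12V''+x(1-\gamma V')-(1-\gamma)V\le\tfrac14 .$$
Thus $\mathsf D>0.1$, and (B.1) holds.

*Case $\gamma>1$.* Let $V=0$ for $x\le x_*$, and
$$V(x)=x-x_*-\psi(x)/\psi'(x_*)\qquad(x\ge x_*).$$
This function has the required shape, and $V(0)\le-x_*\le1/(\gamma-1)$. For $x<x_*$ we have $\mathsf D=k_*-x>k_*$. For $x>x_*$, Lemma 3.1 gives
$$\mathsf D=k_*-k(\nu)\ge0.$$
If $k(\nu)\le0.3$, then $\mathsf D>0.053>1/19$, and (B.1) holds.

Suppose that $k(\nu)>0.3$, and put $s=-2\gamma x_*=2k(\nu)/\nu$. Lemma 3.1 gives $\nu\ge k(\nu)^2/(1+k(\nu)^2)$, so
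$$0.6<s\le2\big(k(\nu)+1/k(\nu)\big)<8 .$$
Let $\Theta$ be a positive random variable with density proportional to $t^{-\nu}\phi_t(x_*)$. Then
$$V''(x_*+y)=E[\Theta e^{-y\Theta}]\qquad(y>0).$$
The differential equations in Lemma 3.1, evaluated at $x_*$, give $E\Theta=s$ and $E\Theta^2=s^2+2$. Jensen's inequality for the size-biased law yields
$$V''(x_*+y)\ge se^{-ly},\qquad l=s+2/s\ge\sqrt8 .$$
Integrating twice and minimizing over $y$, we obtain
$$V+\tfrac12V''\ge\frac s{l^2}\min_{u\ge0}\Big(u-1+\big(1+\tfrac{l^2}2\big)e^{-u}\Big)=\frac s{l^2}\log\big(1+\tfrac{l^2}2\big)\ge\frac{s^3\log5}{(s^2+2)^2}.$$
The last expression is unimodal in $s$. It exceeds $0.06$ at $s=0.6$ and at $s=8$, and hence on the whole interval. This proves (B.1). ∎
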